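# Lossless Selective Sampling for Online Prediction with Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective sampling can preserve the worst-case regret bound of the exponentially weighted forecaster while skipping most labels. We ask whether it can preserve the forecaster's actual expected loss on every sequence, and call an algorithm that does so *lossless*. We determine the minimax label complexity of lossless forecasting, up to absolute constants, in terms of the horizon $n$, the number of experts $N$, the learning rate $\eta$, and the loss $L^*$ of the best expert. For the usual learning rate and $N\le n$, it is $\min\{n,\sqrt{n\ln N}+L^*\ln N\}$. One polynomial-time algorithm attains this without knowing $L^*$. On noisy data, a gap $\Delta$ between the best expert and the others does not make the label complexity sublinear. This changes if past labels can be requested later. We then find the exact leading constant: the label complexity is asymptotically $\kappa^*(\Delta)\,\eta n$, for an explicit $\kappa^*(\Delta)\le 1/(2\Delta)$.

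## 1 Introduction

In prediction with expert advice, a forecaster predicts a stream of labels with the help of $N$ experts (Littlestone and Warmuth, 1994; Cesa-Bianchi and Lugosi, 2006). When labels are expensive, it should observe as few of them as possible. Castro, Hellström and van Erven (2023) showed that this need not affect the classical guarantee. Their exponentially weighted forecaster queries according to the weighted disagreement among the experts, and retains the regret bound $\ln N/\eta+n\eta/8$. If one expert beats all others by $\Delta$ per round in expectation, it uses roughly $\sqrt n/\Delta^2$ labels.

Two forecasters with the same bound can still perform differently. Indeed, in the experiments of Castro et al., the label-efficient forecaster has slightly higher regret than its full-information counterpart. Is such an excess unavoidable, or can a forecaster skip most labels and yet do no worse than full-information exponential weights on *any* sequence? Such a *lossless* forecaster would inherit every guarantee on the expected loss of exponential weights, including small-loss, second-order and quantile bounds.

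Our main contribution is a characterization of the number of labels that lossless forecasting requires. With $\lambda=\eta n$, on sequences where the best expert makes at most $L$ mistakes, this number is of order

$$
\Psi(L):=\min\left\{n,\ \lambda\sqrt{1+\frac{\ln N}{\ln\lambda}}+\eta\lambda L\right\}.\tag{1}
$$

Thus, when some expert is accurate, almost all labels can be skipped at no cost. The relevant measure of difficulty is the loss of the best expert rather than the gap. At the usual learning rate, a lossless forecaster needs $\Omega(n)$ labels even for two experts with error rates of 1% and 99%. The cause is that a skipped label is gone forever. If old labels remain available, $\Theta(\sqrt n)$ labels are necessary and sufficient under a gap, and we identify the leading constant.

We now review related work. Label-efficient prediction was studied by Helmbold and Panizza (1997) and Cesa-Bianchi et al. (2005), who also obtained small-loss bounds. Van der Hoeven et al. (2022) retain worst-case guarantees under selective sampling for strongly convex losses. Mitra and Gopalan (2020) combine importance weighting with guesses of the losses, a device that we also use. These works bound the regret, but do not reproduce the loss of a given forecaster.

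Losslessness turns out to be an exact simulation problem, related to Bernoulli factories (Keane and O'Brien, 1994). We borrow three ideas from the simulation literature: consistent approximation from below (Nacu and Peres, 2005; Łatuszyński et al., 2011), corrections by derivatives (Holtz et al., 2011, following Lorentz), and random truncation of a telescoping sum (Rhee and Glynn, 2015). Closest to our problem, Dughmi et al. (2017) sample exactly from exponential weights at inverse temperature $\lambda$ using $O(\lambda^4N^2\log(\lambda N))$ independent coin flips. Zhang and De Sa (2019) preserve a Gibbs distribution using minibatches whose size is quadratic in the energy scale. In our setting, even $\lambda^2$ exceeds $n$ at the usual learning rate. Moreover, our labels are arbitrary, are offered only once, and must serve all later predictions.

## 2 Setting

The labels $y_t\in\{0,1\}$ and the advice $f_{i,t}\in\{0,1\}$, for $t\in[n]$ and $i\in[N]$ with $N\ge2$, are fixed in advance. We refer to them jointly as the *sequence*. Random sequences are always independent of the forecaster's internal randomness. In round $t$:

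- The forecaster sees the advice $(f_{i,t})_{i\in[N]}$.
- It issues a possibly randomized prediction $\hat y_t\in\{0,1\}$.
- It chooses $Z_t\in\{0,1\}$, and observes $y_t$ if $Z_t=1$.

Let $\ell(a,y)=\mathbf 1\{a\ne y\}$ and $\ell_{i,t}=\ell(f_{i,t},y_t)$. We write $L_n=\sum_t\ell(\hat y_t,y_t)$, $L_{i,t}=\sum_{s\le t}\ell_{i,s}$, and $L^*=\min_iL_{i,n}$. The label complexity is $S_n$, where $S_t=\sum_{s\le t}Z_s$. The binary relative entropy is denoted by $\mathrm{kl}$.

### 2.1 Lossless forecasters

The full-information exponentially weighted forecaster with learning rate $\eta>0$ predicts $1$ with probability

$$
A_t=\sum_i w_{i,t-1}f_{i,t},\qquad\text{where}\qquad w_{i,t}=\frac{e^{-\eta L_{i,t}}}{\sum_je^{-\eta L_{j,t}}}.
$$

The *usual learning rate* is $\eta=\sqrt{8\ln(N)/n}$. Throughout, $\lambda=\eta n$.

**Definition 1.** A forecaster is *lossless* if $\mathbb E[L_n]\le\sum_{t=1}^n|A_t-y_t|$ for every sequence.

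The following lemma rests on an averaging argument that goes back to Cover (1965).

**Lemma 1.** *A forecaster is lossless if and only if $\mathbb P(\hat y_t=1)=A_t$ for every sequence and every $t$.*

*Proof.* Fix the advice. Then $e_t=\mathbb P(\hat y_t=1)-A_t$ is a function of $y_1,\dots,y_{t-1}$, and the excess expected loss is $G=\sum_te_t(1-2y_t)$. Sufficiency follows. For uniformly random labels, $G$ has mean zero and second moment $\sum_t\mathbb E[e_t^2]$. If $G\le0$ everywhere, then $G$ therefore vanishes identically, and so does every $e_t$. ∎

Inserting unbiased loss estimates into exponential weights does not achieve this, since $A_t$ is not linear in the losses.

## 3 Lossless forecasting with given guesses

We first suppose that a guess $g_t\in\{0,1\}$ of $y_t$ is provided for free at the end of each round. The guesses are arbitrary and fixed in advance. Round $t$ is a *surprise* if $g_t\ne y_t$, and $M$ denotes the unknown number of surprises.

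**Theorem 1.** *For every $\eta>0$, there is a forecaster that is lossless whatever the guesses, and satisfies*

$$
\mathbb E[S_n]\le38\,\eta n+1344\,\eta^2nM .
$$

*It uses $O(N(1+S_n)^2)$ arithmetic operations per round.*

We describe the construction here and give the proofs in Appendix A.

### 3.1 Sampling levels

For $k\ge0$, let $\Lambda_k=2^{k+4}$. The *level-$k$ sampler* starts from $x_1=2$ and, in round $t$, draws $Z_t\sim\mathrm{Ber}(q_t)$, where

$$
q_t=\min\{1,\eta\Lambda_kx_t\},\qquad D_t=Z_t\mathbf 1\{y_t\ne g_t\},\qquad \frac1{x_{t+1}}=\frac1{x_t+D_t}+\frac1{2n}.\tag{2}
$$

Its *record* is the vector $z$ with entries $z_t=\eta D_t/q_t$. One can view $1/x_t$ as a variance budget, which is spent on detected surprises and replenished at a constant rate.

**Lemma 2.** *For any binary sequence $(D_t)$, the recursion in (2) gives $1\le x_t\le t+1$ for $t\le n+1$, and $\sum_{t\le n}D_t/x_t^2\le2$. Each $x_t$ is nondecreasing in $D_1,\dots,D_{t-1}$. The level-$k$ sampler collects at most $2\eta\Lambda_kn+3\eta^2\Lambda_k^2nM$ labels in expectation.*

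### 3.2 Corrected weights

Fix a round $t$, let $m=t-1$, and restrict all records to their first $m$ entries. The numbers $d_{i,s}=\ell(f_{i,s},1-g_s)-\ell(f_{i,s},g_s)\in\{-1,1\}$ are known without any labels. For $z\in\mathbb R^m$, define the probability vector $W(z)$ by

$$
W_i(z)\propto\exp\Big(-\sum_{s\le m}\big[\eta\,\ell(f_{i,s},g_s)+z_sd_{i,s}\big]\Big).
$$

We subtract an estimate of its leading bias, and set

$$
H(z)=W(z)-\frac12\sum_{s\le m}z_s(z_s-\eta)\,\partial_s^2W(z),\qquad V(z)=\sum_{s\le m}|z_s(z_s-\eta)| .
$$

If every $q_s$ equals one, then $z_s=\eta\mathbf 1\{y_s\ne g_s\}$, and $H(z)=W(z)$ is the true weight vector $w_{\cdot,m}$. In general, a term of $V(z)$ is nonzero only if $D_s=1$ and $q_s<1$, in which case $z_s=1/(\Lambda_kx_s)>\eta$. By Lemma 2, every level-$k$ record therefore satisfies

$$
V(z)\le2/\Lambda_k^2.\tag{3}
$$

The correction makes $H$ nearly affine in each coordinate, with a relative error that does not depend on $N$.

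**Lemma 3.** *Let $\Lambda\ge16$ and $V(z)\le3/\Lambda^2$. Then $H(z)$ is a probability vector. Furthermore, fix $s\le m$, $u\in[\eta,1/\Lambda]$ and $p\in(0,1]$. Let $\varphi(r)$ be the value of $H$ when $z_s$ is replaced by $r$, and let $c=224u^2/\Lambda$. Then*

$$
J=\frac{\varphi(pu)-(1-p)\varphi(0)-p(1-c)\varphi(u)}{pc}\tag{4}
$$

*is a probability vector.*

### 3.3 The forecaster

Let $\pi_k=\frac78\,8^{-k}$ and $\gamma_k=\pi_0+\dots+\pi_k$. Before the first round, the forecaster draws $K$ with $\mathbb P(K=k)=\pi_k$. It collects labels with the level-$K$ sampler. In round $t$, it predicts $1$ with probability $\sum_i\mu_if_{i,t}$, where $\mu$ is defined as follows.

If $K=0$, then $\mu=H(z)$.

If $K=k\ge1$, the forecaster also simulates the level-$(k-1)$ sampler, whose variables we mark with primes. It sets $D'_s=0$ if $D_s=0$, and otherwise draws $D'_s\sim\mathrm{Ber}(q'_s/q_s)$ with a fresh coin. The monotonicity in Lemma 2 ensures that $q'_s\le q_s$. Let $\Lambda=\Lambda_{k-1}$ and

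$$
z^{[s]}=(z'_1,\dots,z'_s,z_{s+1},\dots,z_m).
$$

By (3), $V(z^{[s]})\le3/\Lambda^2$.

For each $s$ with $D_s=1$ and $q'_s<1$, apply Lemma 3 to coordinate $s$ of $z^{[s-1]}$, with $u=\eta/q'_s=1/(\Lambda x'_s)$ and $p=q'_s/q_s$. Call the resulting quantities $c_s$ and $J_s$. For all other $s$, set $c_s=0$ and let $J_s$ be any fixed probability vector. With $\Pi_s=\prod_{r\le s}(1-c_rD'_r)$, the forecaster uses

$$
\mu=\frac1{\pi_k}\Big[(\gamma_k\Pi_m-\gamma_{k-1})H(z')+\gamma_k\sum_{s\le m}(\Pi_{s-1}-\Pi_s)J_s\Big].\tag{5}
$$

In expectation, each level cancels the bias left by the level below. The correction in $H$ allows level $k$ to be drawn with probability of order $8^{-k}$, while its cost grows only as $4^k$.

## 4 Label complexity without given guesses

Without outside help, the forecaster must pay for its guesses. We generate them with a separate weighted majority vote, which queries less often when the vote is nearly unanimous. Its sampling rule is a two-valued, noise-tolerant version of the rule that Castro et al. (2023, Theorem 1) use with a perfect expert. This is the source of the $\ln\lambda$ in (1).

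**Theorem 2.** *Let $\eta\le1$ and $\lambda\ge\max\{\ln N,e^4\}$. There is a polynomial-time lossless forecaster such that, for every sequence,*

$$
\mathbb E[S_n]\le C\,\Psi(L^*),
$$

*where $C$ is an absolute constant.*

The proof is in Appendix B. The assumptions are mild, as the regret bound $\ln N/\eta+n\eta/8$ is vacuous when $\lambda<\ln N$. Our next result shows that every term in (1) is necessary, even for a rough imitation of exponential weights.

**Theorem 3.** *There are absolute constants $c,C_0>0$ for which the following holds. Let $\eta\le1$ and $\lambda\ge C_0\ln N$. Consider a forecaster with $|\mathbb P(\hat y_n=1)-A_n|\le1/10$ on every sequence.*

*(a) For every $L\in[0,n]$, there is a sequence with $L^*\le L$ on which $\mathbb E[S_n]\ge c\,\Psi(L)$.*

*(b) Let $N=2$, with $f_{1,t}=0$ and $f_{2,t}=1$ for all $t$. For every $\epsilon\in[0,1/2]$, if the labels are independent $\mathrm{Ber}(\epsilon)$ variables, then $\mathbb E[S_n]\ge c\min\{n,\lambda+\epsilon\lambda^2\}$.*

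*Proof sketch.* However large an expert's early lead is, later rounds may nearly cancel it. The final forecast then depends on the size of the early lead at a resolution of $1/\eta$. The forecaster must measure the lead to this precision while the labels are still available. The full proof is in Appendix C. ∎

By Lemma 1, Theorem 3 applies to all lossless forecasters. At the usual learning rate, with $N\le n$ and $n$ large, the minimax label complexity is thus

$$
\Theta\big(\min\{n,\ \sqrt{n\ln N}+L\ln N\}\big).
$$

In part (b), the gap is $1-2\epsilon$, and the lower bound is linear in $n$ for every fixed $\epsilon\in(0,1/2)$. On these same instances, retaining only the regret bound takes $O(\sqrt n\ln n)$ labels (Castro et al., 2023, Theorem 3).

## 5 Label complexity with access to past labels

Often, an unlabeled example can be stored and annotated later. A *look-back forecaster* may adaptively request any of $y_1,\dots,y_{t-1}$ before predicting $y_t$. Now $S_n$ counts the distinct labels requested. Lemma 1 holds without change.

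Following Castro et al., we say that a random sequence has *gap $\Delta$* if there is an expert $i^*$ such that, for all $i\ne i^*$ and all $t$,

$$
\mathbb E[\ell_{i,t}-\ell_{i^*,t}\mid\text{rounds }1,\dots,t-1]\ge\Delta\quad\text{almost surely.}
$$

For $\Delta\in(0,1)$, define

$$
\kappa^*(\Delta)=\sup_{0<\delta<1}\frac{\delta}{\mathrm{kl}\big(\frac{1+\Delta}2,\frac{1-\delta}2\big)} .
$$

The choice $\delta=\Delta$ and Pinsker's inequality give $\frac{1-\Delta}{2\Delta}\le\kappa^*(\Delta)\le\frac1{2\Delta}$.

**Theorem 4.** *Fix $N$ and $\Delta\in(0,1)$. Let $n\to\infty$, with $\eta\to0$ and $\eta n/(\ln n)^3\to\infty$.*

*(a) There is a lossless look-back forecaster, not depending on $\Delta$, such that uniformly over random sequences with gap $\Delta$,*

$$
\mathbb E[S_n]\le(\kappa^*(\Delta)+o(1))\,\eta n .
$$

*(b) There is an i.i.d. sequence with gap $\Delta$ on which every lossless look-back forecaster has*

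$$
\mathbb E[S_n]\ge(\kappa^*(\Delta)-o(1))\,\eta n .
$$

*Proof sketch.* The forecaster inspects increasing subsamples of the past, and follows an expert once a randomized test accepts it. The test is calibrated so that, on every sequence, expert $i$ is accepted with probability at most $w_{i,t-1}$. If no expert is accepted, the forecaster reads all past labels and supplies the missing probability. Under a gap, this almost never happens once the sampling rate exceeds $\kappa^*(\Delta)\eta$. The full proof is in Appendix D. ∎

At the usual learning rate, asymptotically at most $\sqrt{2n\ln N}/\Delta$ labels are therefore enough to reproduce the forecast probabilities of exponential weights exactly.

## 6 Discussion and outlook

Selective sampling can match the expected loss of exponential weights on every sequence. When labels are offered only once, the cost is governed by the loss of the best expert. When they can be requested later, a gap is enough to make the cost sublinear.

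Our results have three limitations. First, losslessness concerns fixed sequences and the marginal law of each prediction. It says nothing about the variance of $L_n$, or about an adversary that reacts to the forecaster's predictions or queries. Second, the constants in Theorems 1–3 are far from optimized. Third, the rarely used final step of the look-back forecaster is not known to be computationally efficient. Beyond addressing these, it would be interesting to treat adaptive learning rates, and labels that remain available for a limited time.

## A Proof of Theorem 1

**Proof of Lemma 2.** Monotonicity and $x_{t+1}\le x_t+1$ are immediate from (2). The recursion can be written as

$$
\frac1{x_{t+1}}=\frac1{x_t}-\frac{D_t}{x_t(x_t+1)}+\frac1{2n}.
$$

Summing gives $1/x_t\le1$ and $\sum_tD_t/(x_t(x_t+1))\le1$. Since $x_t+1\le2x_t$, we obtain $\sum_tD_t/x_t^2\le2$.

For the number of labels, we use $x_t\le2n$ and $\ln(1+v)\ge v\ln2$ for $v\in[0,1]$:

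$$
\ln\frac{x_{t+1}}{x_t}=\ln\Big(1+\frac{D_t}{x_t}\Big)-\ln\Big(1+\frac{x_t+D_t}{2n}\Big)\le\frac{D_t}{x_t}-\frac{x_t\ln2}{2n}.
$$

The left-hand sides sum to at least $-\ln2$, so $\sum_tx_t\le2n+3n\sum_tD_t/x_t$. Moreover, $\mathbb E[D_t/x_t]\le\eta\Lambda_k\mathbf 1\{y_t\ne g_t\}$. The claim follows from $q_t\le\eta\Lambda_kx_t$. ∎

**Proof of Lemma 3.** Write $W_i=1/G$, where $G$ is a positive combination of the functions $\exp(\sum_sz_s(d_{i,s}-d_{j,s}))$, $j\in[N]$. Every partial derivative of $G$ of order $r$ is at most $2^rG$ in absolute value. By Faà di Bruno's formula, every partial derivative of $W_i$ of order $r$ is then bounded by $2^rW_i\sum_{\mathcal P}|\mathcal P|!$, where $\mathcal P$ ranges over the partitions of $[r]$. For $r=1,2,3,4$, these bounds are

$$
2W_i,\qquad12W_i,\qquad104W_i,\qquad1200W_i.\tag{6}
$$

Hence, at every point with $V\le4/\Lambda^2$,

$$
H_i\ge(1-6V)W_i\ge\tfrac{29}{32}W_i.\tag{7}
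$$

Since $\sum_iW_i$ is identically one, so is $\sum_iH_i$. This proves the first claim.

For $r\in[0,u]$, we have $|r(r-\eta)|\le1/\Lambda^2$. Thus $V\le4/\Lambda^2$ along the segment where coordinate $s$ ranges over $[0,u]$. When $H$ is differentiated twice, the two multiples of $\partial_s^2W$ cancel, leaving

$$
\partial_s^2H=-(2z_s-\eta)\,\partial_s^3W-\frac12\sum_{j\le m}z_j(z_j-\eta)\,\partial_s^2\partial_j^2W .
$$

By (6), along the segment,

$$
|\varphi_i''|\le\Big(\frac{208}\Lambda+\frac{2400}{\Lambda^2}\Big)W_i\le\frac{358}\Lambda W_i .
$$

Also by (6), $W_i$ varies along the segment by a factor of at most $e^{2u}\le e^{1/8}$. Applying (7) at the endpoint $u$, and using $358\cdot e^{1/8}\cdot\frac{32}{29}<448$, we get $|\varphi_i''|\le448\varphi_i(u)/\Lambda$ on $[0,u]$. The error bound for linear interpolation now gives

$$
(1-p)\varphi_i(0)+p\varphi_i(u)-\varphi_i(pu)\le\frac{p(1-p)u^2}2\cdot\frac{448}\Lambda\varphi_i(u)\le pc\,\varphi_i(u).
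$$

So the numerator of (4) is nonnegative. Its entries sum to $pc$. ∎

**Proof of Theorem 1.** We first check that $\mu$ is a probability vector. For $K=0$, this follows from (3) and Lemma 3. For $K=k\ge1$, we have $c_s\le224/(\Lambda^3(x'_s)^2)$, so Lemma 2 gives

$$
\Pi_m\ge1-\sum_sc_sD'_s\ge1-\frac{448}{\Lambda_{k-1}^3}=1-\pi_k .
$$

Hence $\gamma_k\Pi_m\ge\gamma_k-\pi_k=\gamma_{k-1}$. The coefficients inside the brackets in (5) are therefore nonnegative, and they sum to $\pi_k$.

Next, we compute the mean of $\mu$. Condition on $K=k\ge1$ and on the entire record $z$, and define

$$
Y_s=\Pi_sH(z^{[s]})+\sum_{r\le s}(\Pi_{r-1}-\Pi_r)J_r .
$$

We claim that this is a martingale as $D'_1,D'_2,\dots$ are revealed. If $D_s=0$ or $q'_s=1$, then $z'_s=z_s$ and $c_s=0$, so $Y_s=Y_{s-1}$. Otherwise, $z_s=pu$, while $z'_s$ equals $u$ with probability $p$ and $0$ with probability $1-p$. The expected increment is then

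$$
\Pi_{s-1}\big[(1-p)\varphi(0)+p(1-c_s)\varphi(u)+pc_sJ_s-\varphi(pu)\big],
$$

which vanishes by (4). Consequently, $\mathbb E[Y_m\mid z,K=k]=Y_0=H(z)$.

Now remove the conditioning on $z$. Given both histories before round $s$, the probability that $D'_s=1$ is $q'_s\mathbf 1\{y_s\ne g_s\}$. Thus $z'$ has the law of a level-$(k-1)$ record. Let $\bar H_k$ be the mean of $H$ at a level-$k$ record. Since (5) reads $\pi_k\mu=\gamma_kY_m-\gamma_{k-1}H(z')$,

$$
\pi_k\,\mathbb E[\mu\mid K=k]=\gamma_k\bar H_k-\gamma_{k-1}\bar H_{k-1}.
$$

For $k=0$, the left-hand side equals $\gamma_0\bar H_0$. Summing over $k$ gives $\mathbb E[\mu]=\lim_k\gamma_k\bar H_k$. Once $\eta\Lambda_k\ge1$, all labels are collected and $\bar H_k=w_{\cdot,m}$. Hence $\mathbb E[\mu]=w_{\cdot,m}$ and $\mathbb P(\hat y_t=1)=A_t$.

The bound on $\mathbb E[S_n]$ follows from Lemma 2, as $\mathbb E[\Lambda_K]=56/3$ and $\mathbb E[\Lambda_K^2]=448$.

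Finally, $\partial_s^2W_i=2W_i\bar d_s(\bar d_s-d_{i,s})$, where $\bar d_s=\sum_jW_jd_{j,s}$. Each $z^{[s]}$ has at most $S_n$ nonzero entries. If the sums $\sum_s\ell(f_{i,s},g_s)$ are maintained, an evaluation of $H$ thus costs $O(N(1+S_n))$ operations, and (5) needs $O(1+S_n)$ evaluations. ∎

## B Proof of Theorem 2

The guesses come from an auxiliary algorithm with parameters $\beta\ge1$ and $\nu>0$. It uses its own randomness and only the labels that it requests itself. It keeps weights $v_i$, initially equal to one.

In round $t$, let $a_t\le1/2$ be the fraction of the weight on the minority prediction, with ties broken arbitrarily. The round is *clear* if $a_t\le e^{-\beta}$, and *contested* otherwise. The algorithm queries with probability $\rho_t=\min\{1,\nu/\beta\}$ in clear rounds, and $\rho_t=\min\{1,\nu\}$ in contested rounds. After a query, it sets $g_t=y_t$ and multiplies each $v_i$ by $e^{-\nu\ell_{i,t}/\rho_t}$. Otherwise, $g_t$ is the majority prediction.

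**Lemma 4.** *Let $Q=L^*+(\ln N)/\nu$. Then $\mathbb E[M]\le4Q$, and the auxiliary algorithm makes at most $\nu n/\beta+2e^\beta\nu Q$ queries in expectation.*

*Proof.* Let $\delta_t\ge0$ be the decrease of $\ln\sum_iv_i$ in round $t$. The final log-weight of a best expert has mean $-\nu L^*$. Therefore,

$$
\sum_t\mathbb E[\delta_t]\le\ln N+\nu L^*=\nu Q .
$$

A surprise can occur only if the majority is wrong and $\rho_t<1$. If such a round is clear, a query multiplies the total weight by at most $2e^{-\beta}$. The conditional mean of $\delta_t$ is then at least $(\nu/\beta)(\beta-\ln2)\ge\nu/4$. If the round is contested, a query multiplies the total weight by at most $(1+e^{-1})/2\le e^{-1/4}$, and the conditional mean is again at least $\nu/4$. This proves the first claim.

Clear rounds contribute at most $\nu n/\beta$ queries in expectation. In a contested round, the erring experts hold at least a fraction $e^{-\beta}$ of the weight, and $\nu/\rho_t\ge1$. Each query in such a round thus gives $\delta_t\ge e^{-\beta}(1-e^{-1})\ge e^{-\beta}/2$. The second claim follows. ∎

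**Proof of Theorem 2.** Run the forecaster of Theorem 1 with these guesses and independent randomness. Theorem 1 applies conditionally on the guesses, so the combination is lossless. Choose

$$
\beta=\tfrac14\ln\lambda,\qquad\nu=\eta\sqrt{\beta\ln N}.
$$

Since $\sqrt\beta\le e^\beta=\lambda^{1/4}$ and $\ln N\le\lambda$, we have $e^\beta\nu\le\eta\lambda$. Theorem 1 and Lemma 4 give

$$
\mathbb E[S_n]\le38\lambda+\frac{\nu n}\beta+5378\,\eta\lambda\Big(L^*+\frac{\ln N}\nu\Big).
$$

Both $\nu n/\beta$ and $\eta\lambda(\ln N)/\nu$ equal $2\lambda\sqrt{\ln N/\ln\lambda}$. Together with $S_n\le n$, this completes the proof. ∎

## C Proof of Theorem 3

We work under the assumptions of the theorem, with $C_0$ sufficiently large. In particular, $n\ge\lambda\ge C_0\ln2$. The absolute constant $c>0$ may change from line to line.

**Lemma 5.** *Let $b,B$ be positive integers with $m=bB\le n/8$. Let $\epsilon\in[0,1/2]$, and let $a$ satisfy*

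$$
400\max\{1,\ 1/(\eta b),\ \sqrt{\epsilon B}\}\le a\le B/12 .
$$

*Fix advice for the first $m$ rounds in which expert 1 always predicts 0 and expert 2 always predicts 1. Split these rounds into $B$ blocks of length $b$, and give all rounds of a block the same label, drawn independently for each block from $\mathrm{Ber}(\epsilon)$. Then*

$$
\mathbb P\Big(S_m\ge\frac{B(\epsilon B+a)}{450a^2}\Big)\ge\frac12 .
$$

*Proof.* The law of $S_m$ does not depend on later rounds, so we are free to choose them. Let $X$ be the number of blocks labeled 1. Set $x_0=\lceil\epsilon B+a\rceil\le B$ and $r=m-2bx_0\in[-m,m]$.

All remaining labels are 0. In rounds $m+1,\dots,n-1$, expert 1 errs $\max\{r,0\}$ times, expert 2 errs $\max\{-r,0\}$ times, and all other experts always err. In round $n$, only expert 2 predicts 1. This continuation does not depend on $X$.

We have $L_{1,n-1}-L_{2,n-1}=2b(X-x_0)$. The other experts have total weight at most $Ne^{-\eta(n-1-3m)}\le Ne^{-\lambda/2}\le0.01$. Hence $A_n$ is within $0.01$ of

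$$
\big(1+e^{-2\eta b(X-x_0)}\big)^{-1}.
$$

Let $\mathbb P'$ be the law when the blocks are instead drawn with parameter $\epsilon'=\epsilon+3a/B\le3/4$, with the same continuation. The mean of $X$ is at most $x_0-a$ under $\mathbb P$, and at least $x_0+a$ under $\mathbb P'$. Under either law, Chebyshev's inequality shows that $X$ deviates from its mean by $a/2$ or more with probability at most $4(\epsilon B+3a)/a^2\le0.031$. Since $\eta ba\ge400$, we obtain $\mathbb E[A_n]\le0.05$ and $\mathbb E'[A_n]\ge0.95$. Thus,

$$
\mathbb P(\hat y_n=1)\le0.15,\qquad\mathbb P'(\hat y_n=0)\le0.15 .
$$

Let $s=\lfloor B(\epsilon B+a)/(450a^2)\rfloor$. Abort the forecaster if it attempts an $(s+1)$th query during the first $m$ rounds. Only the answers to queries in those rounds distinguish the two laws. By the chain rule, the relative entropy between the two laws of the resulting transcript is at most

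$$
s\,\mathrm{kl}(\epsilon,\epsilon')\le s\,\frac{(\epsilon'-\epsilon)^2}{\epsilon'(1-\epsilon')}\le\frac{36a^2s}{B(\epsilon B+3a)}\le0.08 .
$$

By Pinsker's inequality, their total variation distance is at most $0.2$. The event $\{S_m\le s,\ \hat y_n=0\}$ is determined by this transcript, so

$$
\mathbb P(S_m\le s)\le\mathbb P(\hat y_n=1)+\mathbb P'(\hat y_n=0)+0.2\le\tfrac12 .\qquad∎
$$

**Proof of Theorem 3.** Apply Lemma 5 with $b=1$, $B=\lfloor n/8\rfloor$ and $a=400\max\{1/\eta,\sqrt{\epsilon B}\}$, letting any further experts copy expert 1. For large $C_0$, we have $a\le B/12$. The threshold in the lemma is at least $c(\lambda+\epsilon\lambda^2)$ if $\epsilon B\le\eta^{-2}$, and at least $cn$ otherwise. This proves (b).

For (a), take $\epsilon=L/(2n)$ in the same construction. By Markov's inequality, expert 1 makes at most $L$ mistakes in the first $m$ rounds with probability at least $3/4$. This event and the event of Lemma 5 hold together with probability at least $1/4$. Complete the sequence with rounds in which all experts are correct. By averaging, some sequence with $L^*\le L$ has

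$$
\mathbb E[S_n]\ge c\min\{n,\ \lambda+\eta\lambda L\}.\tag{8}
$$

It remains to obtain the dependence on $N$. Let $d=\lfloor\ln N/(2\ln\lambda)\rfloor$. If $d=0$, then (8) already proves (a). Otherwise, take

$$
b=\Big\lceil\frac1{\eta\sqrt d}\Big\rceil,\qquad B=\Big\lfloor\frac n{8b}\Big\rfloor,\qquad\epsilon=\frac d{4B},\qquad a=400\sqrt d .
$$

Then $\frac1{32}\min\{n,\lambda\sqrt d\}\le B\le\frac18\lambda\sqrt d$. As $B\ge\lambda/32$ and $d\le\lambda/C_0$, the conditions of Lemma 5 hold. Its threshold is at least $cB$.

Use one expert for each labeling of the blocks with at most $d$ ones, and one for the all-ones labeling. This requires at most $(B+2)^d\le\lambda^{2d}\le N$ experts, and the remaining ones are duplicates. By Markov's inequality, $X\le d$ with probability at least $3/4$, in which case some expert makes no mistakes. Arguing as before, we find a sequence with $L^*=0$ and

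$$
\mathbb E[S_n]\ge c\min\{n,\ \lambda\sqrt d\}.\tag{9}
$$

Since $1+\ln N/\ln\lambda\le5d$, the larger of the bounds (8) and (9) is at least $c\,\Psi(L)$. ∎

## D Proof of Theorem 4

**The forecaster.** For the first $t_0=\lfloor\lambda^{1/3}/\eta\rfloor$ rounds, use Theorem 1 with horizon $t_0$ and all guesses equal to 0. This reproduces $A_t$ in those rounds, at an expected cost of $O(\lambda^{2/3})$ labels.

For the later rounds, draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$ once. Fix an enumeration $(\kappa_l,\xi_l)_{l\ge1}$ of the pairs of rationals with $\kappa_l>0$. Call $l$ *admissible* if

$$
l\le n,\qquad\kappa_l\eta\le1,\qquad e^{-\eta}>(1-\kappa_l\eta)e^{\eta\xi_l}.
$$

In round $t=m+1>t_0$, for admissible $l$ and experts $i\ne j$, define

$$
T^l_{ij}=\prod_{s\le m}\Big[e^{\eta\xi_l}+\frac{\mathbf 1\{U_s\le\kappa_l\eta\}}{\kappa_l\eta}\big(e^{\eta(\ell_{j,s}-\ell_{i,s})}-e^{\eta\xi_l}\big)\Big],\qquad O^l_i=\Big(\sum_{j\ne i}\frac1{T^l_{ij}}\Big)^{-1}.
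$$

Admissibility makes every factor positive. Computing these quantities requires only the labels with $U_s\le\kappa_l\eta$.

Draw a fresh uniform variable $U$, and examine the admissible $l$ in order of increasing $\kappa_l$. As soon as some expert $i$ has $2^{-l}O^l_i\ge U/(1-U)$, *accept* it, stop the search, and predict $f_{i,t}$. Ties are broken in a fixed order.

Let $r_i$ be the probability, over $U,U_1,\dots,U_m$, that this search accepts $i$ on the given sequence. If no expert is accepted, request all past labels, compute the $r_i$, and follow expert $i$ with probability

$$
\frac{w_{i,m}-r_i}{1-\sum_jr_j}.
$$

**Losslessness.** It suffices to show that $r_i\le w_{i,m}$. The final step is then well defined, and expert $i$ is followed with total probability $w_{i,m}$.

For a fixed sequence, independence of the $U_s$ gives $\mathbb E[T^l_{ij}]=w_{i,m}/w_{j,m}$. By concavity of the harmonic mean, $\mathbb E[O^l_i]\le w_{i,m}/(1-w_{i,m})$. The function $h(x)=x/(1+x)$ is increasing and concave, and $\mathbb P(U/(1-U)\le x)=h(x)$. Summing over admissible $l$, we get

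$$
r_i\le\mathbb E\Big[h\Big(\sum_l2^{-l}O^l_i\Big)\Big]\le h\Big(\frac{w_{i,m}}{1-w_{i,m}}\Big)=w_{i,m}.
$$

**Proof of (a).** Let $p=(1+\Delta)/2$, and fix a rational $\kappa>\kappa^*(\Delta)$. For $\xi<\kappa-1$, define

$$
\Gamma(\xi)=\xi+\kappa\Big[p\ln\Big(1+\frac{1-\xi}\kappa\Big)+(1-p)\ln\Big(1+\frac{-1-\xi}\kappa\Big)\Big].
$$

We first find a rational $\xi$ with $\Gamma(\xi)>0$, by a duality argument of the kind used by Honda and Takemura (2010). The sum

$$
\frac{p\kappa}{\kappa+1-\xi}+\frac{(1-p)\kappa}{\kappa-1-\xi}
$$

increases continuously from $0$ to $\infty$ on $(-\infty,\kappa-1)$. Choose $\xi$ so that it equals one, and call its two terms $p'$ and $1-p'$. Then

$$
1+\frac{1-\xi}\kappa=\frac p{p'},\qquad1+\frac{-1-\xi}\kappa=\frac{1-p}{1-p'} .
$$

Averaging these identities with weights $p'$ and $1-p'$ gives $\xi=2p'-1\in(-1,1)$. Hence

$$
\Gamma(\xi)=\xi+\kappa\,\mathrm{kl}\big(p,\tfrac{1+\xi}2\big).
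$$

This is clearly positive if $\xi\ge0$. If $\xi<0$, it is positive because $\kappa>\kappa^*(\Delta)$. By continuity, we may replace $\xi$ by a nearby rational. Let $l$ be the index of $(\kappa,\xi)$. Since $\xi<\kappa-1$ and $\eta\to0$, this index is admissible for all large $n$.

Now consider a random sequence with gap $\Delta$. Fix $j\ne i^*$, let $d_s=\ell_{j,s}-\ell_{i^*,s}$, and let $F_s$ be the $s$th factor of $T^l_{i^*j}$. For fixed $\theta\in(0,1]$, the average of $F_s^{-\theta}$ over $U_s$ is

$$
1+\eta\Big[-\theta\xi+\kappa\Big(\Big(1+\frac{d_s-\xi}\kappa\Big)^{-\theta}-1\Big)+o(1)\Big],
$$

uniformly in $d_s\in\{-1,0,1\}$.

The function $d\mapsto(1+(d-\xi)/\kappa)^{-\theta}$ is convex and decreasing on $[-1,1]$. Among laws with mean at least $\Delta$, its expectation is thus largest when $d=1$ with probability $p$ and $d=-1$ otherwise. Under that law, the mean of the bracket without the $o(1)$ term vanishes at $\theta=0$, with derivative $-\Gamma(\xi)<0$. Hence there are constants $\theta\in(0,1]$ and $c'>0$ such that, for large $n$, the conditional mean of $F_s^{-\theta}$ given the earlier rounds and $U_1,\dots,U_{s-1}$ is at most $e^{-c'\eta}$. Iterating,

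$$
\mathbb E\big[(T^l_{i^*j})^{-\theta}\big]\le e^{-c'\eta m}.
$$

Using $\min\{1,x\}\le x^\theta$, the probability that the search in round $m+1$ continues past index $l$ is at most

$$
\mathbb E\Big[\frac1{1+2^{-l}O^l_{i^*}}\Big]\le2^l\sum_{j\ne i^*}\mathbb E\big[\min\{1,1/T^l_{i^*j}\}\big]\le2^lNe^{-c'\eta m}.
$$

For $m\ge t_0$, this is $o(n^{-2})$, because $\eta t_0/\ln n\to\infty$. So, with probability $1-o(1/n)$, the rounds after $t_0$ only request labels with $U_s\le\kappa\eta$. We conclude that

$$
\mathbb E[S_n]\le\kappa\lambda+O(\lambda^{2/3})+o(1).
$$

All estimates are uniform over sequences with gap $\Delta$. Letting $\kappa\downarrow\kappa^*(\Delta)$ proves (a).

**Proof of (b).** We use a change of measure as in Lai and Robbins (1985). Let expert 1 always predict 1, and let all other experts always predict 0. Under $\mathbb P$, the labels are independent $\mathrm{Ber}(\frac{1+\Delta}2)$ variables, so the gap is $\Delta$. Under $\mathbb P'$, they are independent $\mathrm{Ber}(\frac{1-\delta}2)$ variables, for a fixed $\delta\in(0,1)$.

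With $X=\sum_{s<n}(2y_s-1)$, we have $A_n=e^{\eta X}/(e^{\eta X}+N-1)$. The law of large numbers gives $\mathbb E[A_n]\to1$, and Hoeffding's lemma gives

$$
\mathbb E'[A_n]\le\mathbb E'[e^{\eta X}]\le\exp\big(-(n-1)(\eta\delta-\eta^2/2)\big).
$$

By Lemma 1, $\mathbb E[A_n]$ and $\mathbb E'[A_n]$ are the probabilities of $\hat y_n=1$ under the two laws. The chain rule for relative entropy and the data-processing inequality yield

$$
\mathbb E[S_n]\,\mathrm{kl}\Big(\frac{1+\Delta}2,\frac{1-\delta}2\Big)\ge\mathrm{kl}\big(\mathbb E[A_n],\mathbb E'[A_n]\big)\ge\mathbb E[A_n]\ln\frac1{\mathbb E'[A_n]}-\ln2\ge(1-o(1))\,\delta\lambda .
$$

Taking the supremum over $\delta$ completes the proof. ∎
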